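# A Short Analysis of Multi-shop Ski Rental with Machine Learned Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees of Wang, Li and Wang for *multi-shop ski rental* (MSSR) with machine learned (ML) advice. We compare each algorithm separately with renting forever and with buying at once. The worse comparison gives robustness, and the one recommended by the prediction gives the error-dependent bound. This proves their deterministic and randomized theorems with no case analysis over the length of the season, no weighted sums and no linear programming duality. Our bounds are at least as strong as theirs, and the theorems for multiple predictions follow by a change of parameter. One robustness factor in their statement is false for the algorithm as printed. We give a counterexample and attain that factor by moving one buying day.

## 1 Introduction

A rent-or-buy decision has to be made before the duration of the need is known. Competitive analysis protects against every duration, while an ML predictor tries to guess the right one. Algorithms with predictions aim for the advantages of both [2, 3]. Their analysis typically orders the true duration, the prediction and the thresholds in all possible ways. We show that for MSSR this enumeration is unnecessary.

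**The multi-shop ski rental problem.** A skier commits to one of $n$ shops, each with its own renting and buying price, and then chooses a day on which to buy. The model is due to Ai et al. [4]. Wang, Li and Wang [1] added predictions of the number of skiing days.

**Consistency and Robustness.** Let ALG be the expected cost of an algorithm, OPT the offline optimum, and $\zeta$ the prediction error. A bound on ALG/OPT valid at $\zeta=0$ is a *consistency* factor. A bound valid for all $\zeta$ is a *robustness* factor. A hyperparameter $\lambda\in(0,1)$ trades one against the other.

**Main Results.** The main results of [1] are its deterministic Theorem 1 and the randomized counterpart, Theorem 2. Our theorems carry the same numbers and hold for any number of shops.

- We show that two upper bounds on ALG, neither involving OPT or $\zeta$, imply both kinds of guarantee (Section 3.1).
- For each algorithm, a single inequality supplies both upper bounds. This proves the competitive ratios in Theorems 1 and 2 of [1] for the same algorithms, with some constants improved (Sections 3.2 and 3.3).
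- The last clause of Theorem 1 in [1] misstates the robustness factor given by that theorem's competitive ratio. We refute the clause and show that a small change to the algorithm makes it true (Remark 1 and Corollary 1).
- We reduce multiple predictions to a single one and obtain Theorems 3 and 4 of [1] (Section 4).

No proof below depends on a cited result.

**Related Work.** The framework comes from Lykouris and Vassilvitskii [2]. The algorithms and case analyses of [1] extend those of Purohit, Svitkina and Kumar [3] for one shop. That blindly following the prediction costs at most $\mathrm{OPT}+\zeta$ is Lemma 2.1 of [3] and Lemma 2 of [1]. We reprove it inside Lemma 1.

The closest argument to ours is the primal-dual analysis of randomized single-shop ski rental by Bamas, Maggiori and Svensson [5]. They prove consistency by observing that all updates cost the same and charging the updates to the blind follower. We borrow both ideas. The constant daily cost goes back to Karlin et al. [6] and Buchbinder, Jain and Naor [7]. Our simplification is to obtain robustness from these same estimates, so that no dual solution is needed, and to put the deterministic algorithms in the same form. Li et al. [8] report recovering or improving multi-shop guarantees with a different algorithm, built for a more general combinatorial problem.

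## 2 Preliminaries

Shop $i$ charges $r_i$ per day of renting and $b_i$ for buying, where $1=r_1<\dots<r_n$ and $b_1>\dots>b_n>0$. We abbreviate
$$r=r_n,\qquad b=b_n,\qquad B=b_1,$$
so that $r\ge1$ and $B\ge b$. A skier who buys on day $j$ pays rent only on the days before $j$.

The season lasts $x$ days, where $x$ is a positive integer unknown to the skier. A skier who buys pays at least $b$, and one who never buys pays at least $x$. Both costs are attainable, so
$$\mathrm{OPT}=\min\{x,b\}.$$

## 3 Analysis of MSSR with a Single ML Prediction

The algorithm receives a prediction $y$ of $x$, with error $\zeta=|y-x|$.

### 3.1 A Simple Criterion for Consistency and Robustness

**Lemma 1.** *Suppose that $\mathrm{ALG}\le sx$ and $\mathrm{ALG}\le cb$. Then*
$$\mathrm{ALG}\le\max\{s,c\}\,\mathrm{OPT}
\qquad\text{and}\qquad
\mathrm{ALG}\le\begin{cases}c\,(\mathrm{OPT}+\zeta)&\text{if }y\ge b,\\ s\,(\mathrm{OPT}+\zeta)&\text{if }y<b.\end{cases}$$

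*Proof.* The first bound holds because OPT equals $x$ or $b$. For the second, write $\mathrm{OPT}+\zeta=\min\{x+\zeta,\,b+\zeta\}$. If $y\ge b$, then $x+\zeta\ge y\ge b$, so this minimum is at least $b$. If $y<b$, then $b+\zeta>y+\zeta\ge x$, so it is at least $x$. ∎

### 3.2 The Guarantee for the Deterministic Algorithm

> **Algorithm D** (Algorithm 2 of [1]).
> If $y\ge b$, choose shop $n$ and buy on day $\lceil\lambda b\rceil$.
> Otherwise, choose shop $1$ and buy on day $\lceil B/\lambda\rceil$.

**Theorem 1.** *For $\lambda\in(0,1)$, Algorithm D satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\min\left\{(1+\lambda r)\Big(1+\frac{\zeta}{\mathrm{OPT}}\Big),\ \max\Big\{r+\frac1\lambda,\ \frac Bb\Big(1+\frac1\lambda\Big)\Big\}\right\}.$$

*Proof.* Let $t>0$. A skier at shop $i$ with buying day $\lceil t\rceil$ rents for at most $\min\{x,t\}$ days, and she pays $b_i$ only if $\min\{x,t\}=t$. Hence
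$$\mathrm{ALG}\le\Big(r_i+\frac{b_i}{t}\Big)\min\{x,t\}.\tag{1}$$
We may therefore take $s=r_i+b_i/t$ and $c=st/b$:

| Prediction | $i$ | $t$ | $s$ | $c$ |
|---|---|---|---|---|
| $y\ge b$ | $n$ | $\lambda b$ | $r+1/\lambda$ | $1+\lambda r$ |
| $y<b$ | $1$ | $B/\lambda$ | $1+\lambda$ | $(B/b)(1+1/\lambda)$ |

Since $1+\lambda\le1+\lambda r$, Lemma 1 gives both bounds. ∎

The competitive ratio in [1, Theorem 1 and Corollary 2] has the same second term. Its first term is
$$(\lambda+1)r+\frac Bb+\max\Big\{\lambda r+1,\ \frac Bb\cdot\frac1{1-\lambda}\Big\}\frac{\zeta}{\mathrm{OPT}},\tag{2}$$
which exceeds ours because $r\ge1$.

**Remark 1.** Put $M=\max\{r,B/b\}$. The statement in [1] goes on to call Algorithm D $(M+1/\lambda)$-robust. This fails for the prices used in its own experiments, namely $B=100$, $b=75$ and $r=1.25$. With $\lambda=1/2$, $y<75$ and $x=200$, the ratio is $299/75$, whereas $M+1/\lambda=250/75$.

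**Corollary 1.** *Let Algorithm D′ be Algorithm D with $\lceil b/\lambda\rceil$ in place of $\lceil B/\lambda\rceil$. It satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\min\left\{(1+\lambda M)\Big(1+\frac{\zeta}{\mathrm{OPT}}\Big),\ M+\frac1\lambda\right\}.$$

*Proof.* The second row of the table becomes $s=1+\lambda B/b$ and $c=B/b+1/\lambda$. Apply Lemma 1. ∎

The first term is again at most (2), because $1+\lambda B/b$ is at most both $r+B/b$ and $(B/b)/(1-\lambda)$. The second is at most the second term of Theorem 1. So D′ meets every bound printed in Theorem 1 of [1], including the last clause.

### 3.3 The Guarantee for the Randomized Algorithm

> **Algorithm R** (Algorithm 3 of [1]).
> If $y\ge b$, set $i=n$ and $d=\lfloor\lambda b\rfloor$. Otherwise, set $i=1$ and $d=\lceil B/\lambda\rceil$.
> Put $a=1-r_i/b_i$. Choose shop $i$ and buy on a random day $J$, where
> $$\Pr[J=j]=\frac{(1-a)\,a^{d-j}}{1-a^d},\qquad j=1,\dots,d.$$

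As in [1], we take $\lambda\in(1/b,1)$, so that $d\ge1$. The algorithm is defined only when these weights are probabilities, that is, when $a\ge0$ or $d=1$ (with $0^0=1$). In either case $a^d\le e^{-r_id/b_i}$.

Write $\varphi(u)=u/(1-e^{-u})$ for $u>0$. The following facts are also used in [1, 3], and a variant of the inequality appears in [5].

**Lemma 2.** *The function $\varphi$ is increasing, and $1/(1-e^{-1/\lambda})\le\varphi(\lambda)$ for $0<\lambda\le1$.*

*Proof.* The function $1/\varphi(u)=\int_0^1e^{-uv}\,dv$ is decreasing and convex. The integral equals $1$ at $u=0$ and $1-1/e$ at $u=1$. Hence $1/\varphi(\lambda)\le1-\lambda/e\le1-e^{-1/\lambda}$, where the last step is $e^u\ge eu$ at $u=1/\lambda$. ∎

**Theorem 2.** *For $\lambda\in(1/b,1)$, Algorithm R satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\min\left\{\frac{r\lambda}{1-e^{-r\lambda}}\Big(1+\frac{\zeta}{\mathrm{OPT}}\Big),\ \max\Big\{\frac{r}{1-e^{-r(\lambda-1/b)}},\ \frac Bb\cdot\frac{1/\lambda+1/B}{1-e^{-1/\lambda}}\Big\}\right\}.$$

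*Proof.* We have $\Pr[J>j]=(1-a^{d-j})/(1-a^d)$ and $b_i(1-a)=r_i$. So the expected payment on a skiing day $j\le d$ is
$$b_i\Pr[J=j]+r_i\Pr[J>j]=\frac{r_ia^{d-j}+r_i(1-a^{d-j})}{1-a^d}=\frac{r_i}{1-a^d}.$$
Nothing is paid after day $d$, and therefore
$$\mathrm{ALG}\le\frac{r_i}{1-e^{-r_id/b_i}}\,\min\{x,d\}.\tag{3}$$
Replacing the minimum by $x$ gives a value for $s$. Replacing it by $d$ gives $\mathrm{ALG}\le b_i\,\varphi(r_id/b_i)$, and hence a value for $c$:

| Prediction | Range of $d$ | $s$ | $c$ |
|---|---|---|---|
| $y\ge b$ | $\lambda b-1<d\le\lambda b$ | $\dfrac{r}{1-e^{-r(\lambda-1/b)}}$ | $\varphi(r\lambda)$ |
| $y<b$ | $B/\lambda\le d<B/\lambda+1$ | $\dfrac1{1-e^{-1/\lambda}}$ | $\dfrac Bb\cdot\dfrac{1/\lambda+1/B}{1-e^{-1/\lambda}}$ |

By Lemma 2, the second row has $s\le\varphi(\lambda)\le\varphi(r\lambda)$. Lemma 1 now gives both bounds. ∎

Theorem 2 of [1] is the same statement, except that the factor $B/b\ge1$ multiplies both entries of the maximum. It follows at once.

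### 3.4 Comparison and Insights

**The deterministic proof.** The argument in [1] treats six ranges of $(x,y)$ for the error-dependent bound. It then locates a worst input in each branch for robustness. Inequality (1) replaces all of this by spreading the purchase price over the renting period. The same two numbers serve for both bounds. Using them for robustness is natural, since $\mathrm{ALG}/\mathrm{OPT}=\max\{\mathrm{ALG}/x,\ \mathrm{ALG}/b\}$.

**The randomized proof.** The arguments in [1, 3] have four cases. Each evaluates an arithmetico-geometric sum, and two need a further rearrangement to bring in $\zeta$. The single-shop argument of [5] avoids these sums, but uses a linear program, a dual solution and a rounding step. Here one day's expected payment gives (3), and Lemma 1 is reused unchanged.

## 4 Analysis of MSSR with Multiple ML Predictions

Suppose there are predictions $y_1,\dots,y_m$, of which $z$ are at least $b$. The error is now $\zeta=\max_h|y_h-x|$. Define
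$$\mu=\frac{\lambda}{|2z-m|+1},\qquad y^*=\begin{cases}\max_h y_h&\text{if }z\ge m/2,\\ \min_h y_h&\text{otherwise.}\end{cases}$$
Then
$$y^*\ge b\iff z\ge m/2,\qquad |y^*-x|\le\zeta,\qquad \frac{\lambda}{m+1}\le\mu\le\lambda.\tag{4}$$
Both multiple-prediction algorithms of [1] are single-prediction algorithms run with prediction $y^*$ and hyperparameter $\mu$. The appendix carries out the substitutions.

### 4.1 The Guarantee for the Deterministic Algorithm

Algorithm 4 of [1] is exactly Algorithm D′ run with $(y^*,\mu)$.

**Theorem 3.** *For $\lambda\in(0,1)$, this algorithm satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\min\left\{1+\max\Big\{\lambda r,\frac Bb\Big\}+(1+\lambda r)\frac{\zeta}{\mathrm{OPT}},\ M+\frac{m+1}{\lambda}\right\}.$$

Theorem 3 of [1] has the same second term and the larger first term $(\lambda+1)r+B/b+\max\{\lambda r+1,\frac1{1-\lambda}\}\,\zeta/\mathrm{OPT}$.

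### 4.2 The Guarantee for the Randomized Algorithm

Algorithm 5 of [1] is exactly Algorithm R run with $(y^*,\mu)$. We take $\lambda>(m+1)/b$. This condition is implicit in [1], as it keeps $d\ge1$ and the denominators below positive.

**Theorem 4.** *For $(m+1)/b<\lambda<1$, this algorithm satisfies*
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\min\left\{\varphi(r\lambda)\Big(1+\frac{\zeta}{\mathrm{OPT}}\Big),\ \max\Big\{\frac{r}{1-e^{-r(\lambda/(m+1)-1/b)}},\ \frac Bb\cdot\frac{(m+1)/\lambda+1/B}{1-e^{-1/\lambda}}\Big\}\right\}.$$

Theorem 4 of [1] multiplies both entries of the maximum by $B/b$. It also has the larger consistency factor $r\lambda/(1-e^{-r\lambda/(m+1)})$, which grows with $m$.

## 5 Conclusions

The algorithms studied here all cost at most a fixed amount per day, for a bounded number of days, once the purchase is spread out or averaged. Their consistency, robustness and dependence on the error follow from that amount and that number. It would be interesting to find an equally short treatment when the skier may pay to switch shops.

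## Appendix A: Proof of Theorem 3

Corollary 1 and (4) bound the ratio by $M+1/\mu\le M+(m+1)/\lambda$.

If $y^*\ge b$, Algorithms D′ and D coincide, so Theorem 1 and (4) give $\mathrm{ALG}\le(1+\lambda r)(\mathrm{OPT}+\zeta)$.

If $y^*<b$, the rent paid is at most $x$, and $x\le\mathrm{OPT}+\zeta$ by the proof of Lemma 1. A purchase requires $x\ge b/\mu>b$, and then its price is $B=(B/b)\,\mathrm{OPT}$. Thus $\mathrm{ALG}\le(1+B/b)\,\mathrm{OPT}+\zeta$.

In both branches the ratio is at most the first term of the theorem. ∎

## Appendix B: Proof of Theorem 4

By (4), we have $\mu\in(1/b,1)$, so Theorem 2 applies to $(y^*,\mu)$. In its bound, substitute $|y^*-x|\le\zeta$ and
$$\varphi(r\mu)\le\varphi(r\lambda),\qquad \mu-\frac1b\ge\frac{\lambda}{m+1}-\frac1b>0,\qquad \frac1\lambda\le\frac1\mu\le\frac{m+1}{\lambda}.$$
This gives the stated bound. ∎

**Remark 2.** The statement in [1] prints $m+1/\lambda$ where its proof has $(m+1)/\lambda$. It holds under either reading, because the first entry of its maximum already suffices. To see this, put $\nu=\mu-1/b\ge\lambda/(m+1)-1/b$. For $y^*\ge b$ we have $d\le b$, so (3) bounds the ratio by $r/(1-e^{-r\nu})$. For $y^*<b$ we have $\min\{x,d\}\le(d/b)\,\mathrm{OPT}$ and $d/B\le1/\mu+1/b\le1/\nu$. Then (3) and Lemma 2 give
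$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac Bb\,\varphi(1/\nu)\le\frac Bb\cdot\frac{\varphi(r\nu)}{\nu}=\frac Bb\cdot\frac{r}{1-e^{-r\nu}}.$$
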